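# $L_1$-Regularized Distributed Optimization: The Trade-off Between Rounds, Features and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributing a sparse learning problem by feature makes the message length depend only on the number of data points $d$, and not on the number of features $n$. We determine how the number of communication rounds must depend on both. For the Lasso on two machines, with messages of polynomial length in $d$ and $n$ at least a large polynomial in $d$, the best approximation ratio after $T$ rounds is
$$d^{\pm o(1)}\Big(1+\sqrt{d\,\min\{T,\log n\}/T^3}\Big).$$
A constant-factor approximation therefore takes $\min\{(d\log n)^{1/3},\sqrt d\}$ rounds, up to $d^{o(1)}$. The lower bound holds for arbitrary randomized protocols with unlimited local computation. It rests on a bounded matrix of nearly minimal rank that locates a point where two sequences diverge. The same matrix shows that the largest UMD constant of a $d$-dimensional normed space is $d^{1/2-o(1)}$.

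## 1 Introduction

We study the Lasso problem
$$\min_{\alpha\in\mathbb R^n}\ \mathcal D(\alpha):=f(A\alpha)+\lambda\|\alpha\|_1,\qquad f(v)=\tfrac12\|v-b\|_2^2,\tag{A}$$
where the columns of $A\in\mathbb R^{d\times n}$ are features stored on different machines and $\lambda>0$.

The proxCoCoA$^+$ framework of Smith, Forte, Jordan and Jaggi [1] solves (A) with arbitrary local solvers and messages in $\mathbb R^d$. It is designed for very large $n$. Its bound on the number of rounds, however, grows with $n$ and depends on the scale of the data. This raises a question about the whole approach: if local solvers may be arbitrarily strong, how many rounds are needed, and must the number of features matter?

We answer this question for a scale-free measure of quality, the approximation ratio. The number of features does matter. When $\log n=d^{\xi}$, a constant ratio takes $d^{\min\{(1+\xi)/3,\,1/2\}\pm o(1)}$ rounds.

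### 1.1 Contributions

**An unconditional lower bound.** Theorem 1 bounds the ratio of every protocol, whatever its messages encode. To our knowledge, no unconditional round lower bound polynomial in $d$ has been published for approximating (A).

**A matching method.** Theorem 2 shows that the bound is tight for two machines, for every number of rounds and for $n$ from polynomial to unbounded. The method combines known tools. Our main contribution is the lower bound.

**Extremal norms.** Replacing a norm on $\mathbb R^d$ by a Euclidean one loses a factor of at most $\sqrt d$. We show that this loss is essentially unavoidable, both for distributed convex optimization (Theorem 3) and for martingale transforms (Theorem 4).

## 2 Setup

**Data partitioning.** Machine $k$ holds a block $A_k$ of the columns $x_1,\dots,x_n$ and outputs the corresponding block $\hat\alpha_k$ of the solution. Every machine knows $b$ and $\lambda$. Input numbers are rationals with $d^{O(1)}$ bits, and $d,n\ge2$.

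**Protocols.** In each round, every machine broadcasts at most $B$ bits. Local computation and shared randomness are free. We use two machines. The lower bounds extend to more machines by giving the others no data.

**Approximation ratio.** A protocol has ratio $C\ge1$ if, on every instance, $\mathcal D(\hat\alpha)\le C\mathcal D^\star$ with probability at least $2/3$, where $\mathcal D^\star=\min\mathcal D$.

## 3 The Algorithmic Framework

**Shared geometry.** In the first round, each machine sends $O(d^2)$ representative columns. These define a Euclidean norm $|\cdot|$ on $V=\operatorname{range}(A)$ with two properties (Lemma 8):

- Every column satisfies $|x_i|\le\sqrt{2d}$.
- Every $v\in V$ equals $A\beta(v)$ for a known vector $\beta(v)$ supported on the shared columns, with $\|\beta(v)\|_1\le\sqrt2\,|v|$.

**Data-local subproblems.** Given a guess $\mu$ for $\mathcal D^\star$, put $R=\mu/\lambda$ and
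$$P=\{A_1\alpha_1:\|\alpha_1\|_1\le R\},\qquad Q=\{v-A_2\alpha_2: v\in V,\ f(v)\le\mu,\ \|\alpha_2\|_1\le R\}.$$
Machine 1 knows $P$ and machine 2 knows $Q$. The sets intersect if $\mu\ge\mathcal D^\star$. We minimize $\varphi(u)=\frac12\operatorname{dist}(u,Q)^2$ over $P$ by a level method that rejects long steps.

> **Algorithm 1.** Inputs: a guess $\mu$, an iteration count $I$, a threshold $\Delta$, and a rule for selecting a point in a convex set.
>
> 1. Set $P_0=P$, select $s_0\in P_0$, and set $u=s_0$, $j=1$.
> 2. For $t=1,\dots,I$:
>    - With $\theta=2/(j+1)$, machine 1 sends $z=(1-\theta)u+\theta s_{t-1}$.
>    - Machine 2 returns the linearization $\ell_t$ of $\varphi$ at $z$.
>    - Machine 1 selects $s_t$ in $P_t=P_{t-1}\cap\{\ell_t\le0\}$.
>    - If $|s_t-s_{t-1}|\le\Delta$, it sets $u\leftarrow(1-\theta)u+\theta s_t$ and $j\leftarrow j+1$.
> 3. Machine 1 sends $u=A_1\alpha_1$. Machine 2 returns the nearest point $u'=v-A_2\alpha_2$ of $Q$.
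> 4. Output $(\alpha_1,\alpha_2)+\beta(u'-u)$.

The selection rule is either Euclidean projection or the Steiner point. The first gives a bound independent of $n$. The second is better when $\log n$ is small.

### 3.1 Primal-Dual Context

For every $w$ with $\|A^\top w\|_\infty\le\lambda$ and every $\alpha$,
$$\mathcal D(\alpha)\ \ge\ \langle w,A\alpha-b\rangle-\tfrac12\|w\|_2^2+\lambda\|\alpha\|_1\ \ge\ -\langle b,w\rangle-\tfrac12\|w\|_2^2.\tag{B}$$
Our hard instances have either a sparse exact solution of $A\alpha=b$, or a dual vector that correlates with $b$ and is almost orthogonal to every feature. The machines cannot tell which without many rounds.

## 4 Round Complexity Analysis

### 4.1 Data Distributed by Feature

**Theorem 1.** *For every $\delta\in(0,\frac12)$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $d^2\le B\le2^{d^c}$, $n\ge B^{1/c}$ and $T\ge1$. If a $T$-round protocol with $B$-bit messages has ratio $C$ for (A), then*
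$$C\ \ge\ d^{-\delta}\sqrt{\frac{d\,\min\{T,\log n\}}{T^3}}.$$
*This holds even when all entries of $A$ and $b$ lie in $\{0,\pm1\}$.*

**Theorem 2.** *For every $T\ge1$ there is a deterministic $T$-round protocol for two machines, with $d^{O(1)}$-bit messages, whose ratio is*
$$O\left(1+\sqrt{\frac{d\,\min\{T,\log n\log d\}}{T^3}}\right).$$

For $C$ above an absolute constant, the number of rounds needed for ratio $C$ is thus
$$1+\min\Big\{\big(d\log n/C^2\big)^{1/3},\ \sqrt d/C\Big\}$$
up to a factor $d^{\delta}$. Reaching $\sqrt d$ rounds uses exponentially many features, and Theorem 2 shows that this is necessary. We do not determine the complexity of ratios close to $1$, and we prove the matching upper bound only for two machines.

### 4.2 General Norms

When data are distributed by point, each machine holds a convex function of a common model $w$. For Lipschitz functions on the unit ball of any norm, John's ellipsoid and Euclidean splitting [22] give constant accuracy in $O(\sqrt d)$ rounds. For $\ell_\infty$ geometry, tailored regularizers avoid such a loss [23]. The next theorem shows that this cannot be done for all norms.

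**Theorem 3.** *For every $\delta\in(0,\frac12)$ there is $c>0$ such that, for all large $d$, some norm on $\mathbb R^d$ has the following property. Any protocol with $2^{d^c}$-bit messages that minimizes $f_1+f_2$ over the unit ball to additive error $1/40$, with probability $2/3$, for all convex $1$-Lipschitz $f_1,f_2$, needs more than $d^{1/2-\delta}$ rounds.*

The UMD constant $\mathrm{UMD}(X)$ of a normed space measures how much a martingale can grow when the signs of its increments are changed (Appendix A). John's theorem gives $\mathrm{UMD}(X)\le\sqrt{\dim X}$.

**Theorem 4.** *For every $\delta>0$ and all large $d$, there is a $d$-dimensional normed space $X$ with $\mathrm{UMD}(X)\ge d^{1/2-\delta}$.*

**The bisection kernel.** Theorems 1, 3 and 4 follow from one construction (Lemma 5). Two sequences of length $\rho$ that start together and end apart must split at some step. We want an inner product that approximately reports the sign attached to such a step, for *every* pair of sequences.

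A random projection achieves this in dimension about $\rho^3$. One factor $\rho$ pays for a union bound over all sequences, and it limits the resulting exponents to $1/3$. We remove that factor in two steps:

1. A search tree designates a single split, recognizable from a few entries of the sequences.
2. Reed–Solomon labels ensure that, for every pair, all but $\rho^{o(1)}$ candidate steps contribute exactly zero.

Random signs then only have to suppress a few terms, each depending on a few entries. The dimension drops to $\rho^{2+o(1)}$. All proofs are in the appendix.

## 5 Related Work

**Distributed lower bounds.** The round lower bounds of [2], and of [3] for partitioned features, restrict how iterates are formed. The bounds of [4, 5, 6] concern total communication. Unconditional round trade-offs are known for exact planar linear programming and convex set disjointness [7, 8]. In fixed dimension, however, a constant ratio for (A) takes one round, so planar instances cannot give Theorem 1.

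**Pointer chasing.** Lemma 6 adapts the argument of Nisan and Wigderson [9] to permutations, which were also studied in [10]. Sharp bounds for functions appear in [11]. We use Bennett's compute–uncompute device [12] to turn evaluation into verification.

**Relative-scale and level methods.** Nesterov [13] combined ellipsoidal rounding with acceleration to obtain iteration counts of order $\sqrt d$. Jambulapati, Liu and Sidford [14] reach $d^{1/3}$, up to polylogarithmic factors in $n$, for $\ell_\infty$ regression. Algorithm 1 uses Lan's level scheme [15] and the Steiner-point movement bound of [16]. Steiner points were applied to optimization over the $\ell_1$ ball by Loginov et al. [17]; see also [18, 19] for cubic rates. Theorem 2 adapts these ideas to two machines.

**Low-rank approximation.** Locating a difference by bisection goes back at least to Karchmer–Wigderson games [20]. The cubic dimension mentioned above also appears in the approximate rank bound for Greater-Than [21]. Our kernel finds a designated split rather than the first one, so it does not improve that bound.

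**UMD constants.** Iterated lattices give polynomial growth in the dimension [24]. The exponent $1/3$ appears for the conjugate function in Bourgain's sine sums [25]. We know of no earlier example with a larger exponent.

## References

1. V. Smith, S. Forte, M. I. Jordan, M. Jaggi. $L_1$-regularized distributed optimization: a communication-efficient primal-dual framework. arXiv:1512.04011.
2. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.
3. Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. AAAI, 2017.
4. A. Bellet et al. A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. SDM, 2015.
5. S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. arXiv:1906.05832.
6. M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
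7. S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.
8. D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. arXiv:1711.05893.
9. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. STOC, 1991.
10. M. Bafna, B. Ghazi, N. Golowich, M. Sudan. Communication-rounds tradeoffs for common randomness and secret key generation. SODA, 2019.
11. X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination. arXiv:2411.10996.
12. C. Bennett. Logical reversibility of computation. IBM J. Res. Dev., 1973.
13. Y. Nesterov. Rounding of convex sets and efficient gradient methods for linear programming problems. Optim. Methods Softw., 2008.
14. A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. STOC, 2022.
15. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.
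16. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
17. T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
18. Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.
19. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
20. M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. SIAM J. Discrete Math., 1990.
21. N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.
22. D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.
23. J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
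24. Y. Qiu. On the UMD constants for a class of iterated $L_p(L_q)$ spaces. J. Funct. Anal., 2012.
25. J. Bourgain. Sur les sommes de sinus. Publ. Math. Orsay, 1983.
26. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

# Appendix

## A Definitions

We write $[N]=\{1,\dots,N\}$, and $\log$ has base $2$. The notation $O_a(\cdot)$ hides factors depending only on $a$.

**Definition 1 (Split).** Sequences $\omega=(\omega_0,\dots,\omega_\rho)$ and $\omega'$ *split at step $t$* if $\omega_{t-1}=\omega'_{t-1}$ and $\omega_t\ne\omega'_t$.

**Definition 2 (UMD constant).** $\mathrm{UMD}(X)$ is the least $\kappa$ such that every finite $X$-valued martingale $M_0,\dots,M_\rho$ and all signs $\varepsilon_j$ satisfy
$$\Big\|\sum_{j=1}^\rho\varepsilon_j(M_j-M_{j-1})\Big\|_{L_2(X)}\le\kappa\,\|M_\rho-M_0\|_{L_2(X)}.$$

## B The Bisection Kernel

**Lemma 5.** *Let $a\ge1$ and $m,N\ge2$ be integers, and let $\rho=m^{a^2}$. Fix signs $\sigma_1,\dots,\sigma_\rho$ and $\eta\in(0,1]$. There are a dimension*
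$$r=O_a\big(\rho^{2+5/a}(\log N)^{2a+1}\eta^{-2}\big)$$
*and maps $x:[N]^{\rho+1}\to\{0,\pm1\}^r$ and $y:[N]^{\rho+1}\to[-1,1]^r$ such that, for all $\omega,\omega'$:*

1. *If $\omega_0=\omega_0'$ and $\omega_\rho\ne\omega'_\rho$, then $|\langle x(\omega),y(\omega')\rangle-\sigma_t|\le\eta$ for some step $t$ at which the sequences split.*
2. *Otherwise, $|\langle x(\omega),y(\omega')\rangle|\le\eta$.*

**Proof.** *Step 1: a designated split.* Form a tree of intervals of depth $a^2$. The root is $[0,\rho]$. Each internal node $v$ is divided into $m$ equal consecutive intervals $v_1,\dots,v_m$ that share endpoints. The leaves are the intervals $[t-1,t]$.

Attach two sets of positions to each node.

- $E(v)$ consists of the right endpoints of $v$ and its ancestors.
- $L(\text{root})=\{0\}$, and $L(v_i)$ consists of $L(v)$ and the left endpoints of $v_1,\dots,v_i$.

Then $|E(v)|\le a^2+1$ and $|L(v)|\le a^2m+1$. Given $\omega,\omega'$, call $v$ *open* if the sequences differ at every position of $E(v)$. Call it *clean* if they agree at every position of $L(v)$. Each property passes from a node to its parent.

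Suppose an internal node $v$ is open and clean. Its child $v_i$ is open and clean exactly when it is the first child at whose right endpoint the sequences differ. There is exactly one such child, since they differ at the right endpoint of $v_m$.

In case 1, the root is open and clean, so each depth has exactly one open and clean node. The sequences split at the resulting leaf. In case 2, no node is both open and clean.

*Step 2: labels.* Let $h=(a^2m+1)\lceil\log N\rceil$ and take a prime $q\in[m^a,2m^a]$. For each node $v$ at depth $0,a,\dots,a^2-a$, fix two things:

- an injective encoding of $\omega|_{L(v)}$ as a polynomial $p_{v,\omega}$ over $\mathbb F_q$ of degree less than $h$;
- distinct elements $e_u\in\mathbb F_q$ for the $m^a$ descendants $u$ lying $a$ levels below $v$.

Consider a node $u_j$ at depth $ja$, with ancestors $u_0,\dots,u_{j-1}$ at depths $0,a,\dots,(j-1)a$. Its label under $\omega$ is
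$$\big(p_{u_0,\omega}(e_{u_1}),\ \dots,\ p_{u_{j-1},\omega}(e_{u_j})\big).$$
A leaf has at most $q^a\le2^a\rho$ possible labels. A clean node has the same label under $\omega$ and $\omega'$.

Let $n_j$ count the open nodes at depth $ja$ whose two labels agree. Every node counted by $n_{j+1}$ descends from one counted by $n_j$. At most one of the latter is clean, and it contributes at most $m^a$ descendants. Every other one has $p_{v,\omega}\ne p_{v,\omega'}$, so it contributes fewer than $h$. Thus $n_0\le1$ and $n_{j+1}\le m^a+hn_j$. For every pair of sequences,
$$n_a\le\Gamma:=(a+1)m^ah^a.\tag{1}$$

*Step 3: random signs.* Fix a leaf $v$. Choose independent uniform signs $\chi(z)$ for $z\in[N]^{L(v)}$, and $\chi_i(p)$ for $i\in E(v)$ and $p\in[N]$. Consider
$$\chi(\omega|_{L(v)})\,\chi(\omega'|_{L(v)})\prod_{i\in E(v)}\big(1-\chi_i(\omega_i)\chi_i(\omega'_i)\big).\tag{2}$$
This is exactly zero unless $v$ is open. Its absolute value is at most $2^{a^2+1}$. Its expectation is $1$ if $v$ is open and clean, and $0$ otherwise.

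The entries of $(\omega,\omega')$ on which (2) depends take at most $2^{4h}$ joint values. By Hoeffding's inequality and a union bound, we can fix an average $G_v$ of $J=O_a(h\Gamma^2/\eta^2)$ independent copies of (2) such that
$$\big|G_v(\omega,\omega')-\mathbf 1[v\text{ is open and clean}]\big|\le\eta/\Gamma\qquad\text{for all }\omega,\omega'.\tag{3}$$
The average still vanishes exactly when $v$ is not open.

*Step 4: the kernel.* Define
$$\Phi(\omega,\omega')=\sum_{t=1}^\rho\sigma_t\,\mathbf 1\big[\text{the labels of }[t-1,t]\text{ agree}\big]\,G_{[t-1,t]}(\omega,\omega').$$
Only open leaves with agreeing labels contribute, and by (1) there are at most $\Gamma$ of them. They include the open and clean leaf, if it exists. By (3) and Step 1, $\Phi$ satisfies both assertions.

Finally, expand the label indicator over the possible labels, and expand the product in (2). This gives $\Phi(\omega,\omega')=\langle x(\omega),y(\omega')\rangle$, with entries of $x$ in $\{0,\pm1\}$ and entries of $y$ in $\{0,\pm1/J\}$. The dimension is at most $\rho\cdot2^a\rho\cdot2^{a^2+1}J$. Since $J=O_a(m^{4a+1}(\log N)^{2a+1}\eta^{-2})$ and $m^{4a+1}\le\rho^{5/a}$, the lemma follows. ∎

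## C Lower Bound Proofs

### C.1 Pointer Chasing with Permutations

**Lemma 6.** *Let $N$ be an even square, and let $\pi_1,\dots,\pi_H$ be independent uniform permutations of $[N]$. Machine 1 holds those with odd index and machine 2 holds the rest. Put $p_0=1$ and $p_t=\pi_t(p_{t-1})$. Suppose the machines exchange $H$ alternating messages of at most $B\ge3$ bits, with machine 2 starting. Any guess of the parity of $p_H$ made from the transcript is correct with probability at most*
$$\frac12+H\sqrt{\frac{H(B+\ln N)+2}{\sqrt N}}.$$

**Proof.** By averaging, assume the protocol is deterministic. Let $Z_t$ consist of the first $t$ messages and $p_0,\dots,p_{t-1}$. Each value of $Z_t$ imposes separate conditions on the two inputs, so the inputs are independent given $Z_t$. The entropy of $Z_t$, in nats, is at most $I_0=H(B+\ln N)$.

Let $\epsilon_t$ be the expected total variation distance between the law of $p_t$ given $Z_t$ and the uniform law. Then $\epsilon_1=0$.

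Given $Z_t$, both $p_t$ and message $t+1$ are determined by the input of the holder of $\pi_t$. They are therefore independent of $\pi_{t+1}$. So the law of $p_{t+1}$ given $Z_{t+1}$ is the law of $\pi_{t+1}(p)$ given $Z_t$, evaluated at $p=p_t$. Write $e(p,Z_t)\in[0,1]$ for the distance of this law from uniform. Replacing $p_t$ by a uniform point gives
$$\epsilon_{t+1}\le\epsilon_t+\frac1N\sum_p\mathbb E\,e(p,Z_t).$$

Partition $[N]$ into groups of size $s=\sqrt N$. The values of $\pi_{t+1}$ on one group have joint entropy at least $s\ln(N-s)-I_0$ given $Z_t$. By subadditivity, the average conditional entropy of one value falls short of $\ln N$ by at most
$$\frac{I_0}s+\ln\frac N{N-s}\le\frac{I_0+2}s.$$
Pinsker's and Jensen's inequalities give $\epsilon_{t+1}\le\epsilon_t+\sqrt{(I_0+2)/s}$. The guess is determined by $Z_H$, so it is correct with probability at most $\frac12+\epsilon_H$. ∎

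### C.2 From Permutations to Features

**Lemma 7.** *Take $a,\rho,N,\eta$ as in Lemma 5 and an integer $S\ge1$. Let $\pi_1,\dots,\pi_{S\rho}$ be permutations of $[N]$, each held by a publicly specified machine. Let $p_0$ and $\bar p$ be public, and put $p_t=\pi_t(p_{t-1})$. Without communication, the machines can build their blocks of a matrix $A$ and a public vector $b$, with entries in $\{0,\pm1\}$, such that:*

1. *$A$ has $O_a(S\rho^{2+5/a}(\log N)^{2a+1}\eta^{-2})$ rows and at most $2SN^{\rho+1}$ columns.*
2. *If $p_{S\rho}=\bar p$, then $b=A\alpha$ for some $\alpha$ with $\|\alpha\|_1=S$.*
3. *Otherwise, some $w$ satisfies $\|w\|_\infty\le1$, $\|A^\top w\|_\infty\le4\eta$ and $\langle b,w\rangle\le\eta-1$.*

**Proof.** Divide the steps into $S$ segments of length $\rho$. Let $\omega^j=(p_{(j-1)\rho},\dots,p_{j\rho})$ be the true sequence in segment $j$. Let $\Omega_k^j$ be the set of sequences in $[N]^{\rho+1}$ that follow the permutations of machine $k$ in that segment and are unrestricted at the other steps. Machine $k$ knows $\Omega_k^j$, and $\omega^j\in\Omega_1^j\cap\Omega_2^j$.

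Give the steps of machine 2 the sign $+1$ and those of machine 1 the sign $-1$. Apply Lemma 5 to segment $j$, apply it again with the sequences and signs in reverse order, and subtract the second kernel from the first. Write the result as $\langle x^j(\omega),y^j(\omega')\rangle$.

Permutations preserve both equality and inequality. A sequence in $\Omega_k^j$ can therefore split from $\omega^j$, in either direction of time, only at a step of the other machine. Put $\tau_1=1$ and $\tau_2=-1$. For $\omega\in\Omega_k^j$, Lemma 5 gives
$$\Big|\tau_k\langle x^j(\omega),y^j(\omega^j)\rangle-\big(\mathbf 1[\omega_0=\omega^j_0]-\mathbf 1[\omega_\rho=\omega^j_\rho]\big)\Big|\le2\eta.\tag{4}$$

By Hoeffding's inequality, there are vectors $u(p)\in\{\pm1\}^{r'}$, with $r'=O(\eta^{-2}\log N)$, such that $|\langle u(p),u(p')\rangle|\le\eta r'$ for $p\ne p'$. The rows of $A$ consist of inner blocks $1,\dots,S$ and boundary blocks $0,\dots,S$. For each $j$ and $\omega\in\Omega^j_k$, machine $k$ has a column whose only nonzero blocks are

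- $\tau_kx^j(\omega)$ in inner block $j$;
- $-u(\omega_0)$ in boundary block $j-1$;
- $u(\omega_\rho)$ in boundary block $j$.

The vector $b$ has $-u(p_0)$ in boundary block $0$, has $u(\bar p)$ in boundary block $S$, and is zero elsewhere. This proves assertion 1.

For assertion 2, put weight $\frac12$ on both machines' columns for each $\omega^j$. The inner blocks cancel, and the boundary blocks telescope to $b$.

For assertion 3, let $w$ equal $y^j(\omega^j)$ in inner block $j$ and $u(p_{j\rho})/r'$ in boundary block $j$. The boundary blocks of a column contribute $\mathbf 1[\omega_\rho=\omega_\rho^j]-\mathbf 1[\omega_0=\omega_0^j]$ to its inner product with $w$, up to an error of $2\eta$. Together with (4), this gives $\|A^\top w\|_\infty\le4\eta$. Finally,
$$\langle b,w\rangle=\langle u(\bar p),u(p_{S\rho})\rangle/r'-1\le\eta-1.\qquad∎$$

### C.3 Proof of the Main Result (Theorem 1)

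Fix an integer $a\ge10/\delta$ and set
$$c=\min\Big\{\frac{\delta}{4a+4},\ \frac1{23\cdot2^{a^2}}\Big\}.$$
Suppose a protocol has a ratio $C\ge1$ below the stated bound. Then $T\le\sqrt d$ and $C\le\sqrt d$. We use it to contradict Lemma 6 with $H=2T+2$ and $N=4B^{10}$.

*From evaluation to verification.* On $[N]\times\{0,1\}$, consider the following $4T+5$ permutations:

1. Apply $\pi_1,\dots,\pi_H$ to the first coordinate.
2. Add the parity of the first coordinate to the second, modulo $2$.
3. Apply $\pi_H^{-1},\dots,\pi_1^{-1}$ to the first coordinate.

Each is known to a specified machine. Their composition fixes $(1,0)$ exactly when $p_H$ is even.

*Parameters.* Let $\rho$ be the largest perfect $a^2$-th power not exceeding
$$\max\Big\{2^{a^2},\ \min\Big\{T,\ \frac{\log n}{23\log B}\Big\}\Big\}.$$
Then $\rho=O_a(T)$, $B^{23\rho}\le n$ and $\min\{T,\log n\}=O_a(d^c\rho)$. Put
$$S=\Big\lceil\frac{4T+5}{\rho}\Big\rceil=O_a(T/\rho),\qquad \eta=\frac1{16S\lceil C\rceil},\qquad\lambda=\frac\eta d.$$
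Pad the list with identity permutations, and apply Lemma 7 with alphabet size $2N\le B^{11}$ and $p_0=\bar p=(1,0)$.

For large $d$, there are at most $2SB^{11(\rho+1)}\le B^{23\rho}\le n$ columns. The number of rows is
$$O_a\big(S^3C^2\rho^{2+5/a}(\log B)^{2a+1}\big)=O_a\Big(\frac{T^3C^2}{\rho}\,d^{5/a+(2a+1)c}\Big)=O_a\big(d^{1-2\delta+5/a+(2a+2)c}\big).$$
This is $O_a(d^{1-\delta})$. We can therefore pad with zeros to obtain a $d\times n$ instance.

*The gap.* If $p_H$ is even, then $\mathcal D^\star\le\lambda S$. If it is odd, apply (B) to $\lambda w/(4\eta)$. Since $\|w\|_2^2\le d$ and $\eta\le\frac18$,
$$\mathcal D^\star\ge\frac{\lambda(1-\eta)}{4\eta}-\frac{\lambda}{32\eta}\ge\frac{3\lambda}{16\eta}\ge3C\lambda S.$$

*Deciding the parity.* Run the protocol and add one round. A machine with $\|\hat\alpha_k\|_1>CS$ announces this, and the answer is "odd". Otherwise it sends $\|\hat\alpha_k\|_1$ and $A_k\hat\alpha_k$, rounded to multiples of $d^{-10}$. This takes $O(d\log d)\le B$ bits.

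Since $C,S\le d$, these messages determine $\mathcal D(\hat\alpha)$ to within $O(d^{-7})<\lambda/2$. Answer "even" exactly when the estimate is below $2C\lambda S$. The answer is correct with probability at least $2/3$.

The $T+1$ rounds can be simulated by $H$ alternating messages. But Lemma 6 bounds the success probability by $\frac12+B^{-1/2}$ for large $d$, a contradiction. ∎

### C.4 Proof of Theorem 3

Keep $a$ and $c$ as above, and take $B=\lfloor2^{d^c}\rfloor$ and $T=\lfloor d^{1/2-\delta}\rfloor$. Use the same reduction with $H=2T+4$, $S=1$ and $\eta=1/16$. Let $\rho$ be the least perfect $a^2$-th power that is at least $2H+1$. The number of rows is $O_a(T^2d^{5/a+(2a+1)c})\le d$.

Let $\mathcal X$ be the public set of all columns that the construction can produce, over all inputs. Define
$$\|z\|=\max\Big\{\|z\|_\infty,\ |\langle b,z\rangle|,\ \max_{x\in\mathcal X}|\langle x,z\rangle|\Big\},$$
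$$f_1(z)=\tfrac12\big(\|A_1^\top z\|_\infty+\langle b,z\rangle\big),\qquad f_2(z)=\tfrac12\|A_2^\top z\|_\infty.$$
Both functions are convex and $1$-Lipschitz.

If $p_H$ is even, $b$ is the average of two columns, so $f_1+f_2\ge0$. If $p_H$ is odd, take $w$ from Lemma 7. For any $x\in\mathcal X$, the inner block contributes at most $1+2\eta$ to $|\langle x,w\rangle|$ and the boundary blocks at most $2$. Hence $\|w\|\le4$, and
$$(f_1+f_2)(w/4)\le\frac{9\eta-1}8=-\frac7{128}.$$

A solution with error $1/40$ distinguishes these cases. Two further rounds suffice to share a rounded copy of it and evaluate both functions, because $\|\cdot\|_\infty\le\|\cdot\|\le d\|\cdot\|_\infty$. A $T$-round protocol thus contradicts Lemma 6. ∎

### C.5 Proof of Theorem 4

Apply Lemma 5 with $N=10\rho$, $\eta=1/10$ and $\sigma_t=(-1)^t$. Equip $\mathbb R^r$ with the seminorm $\|v\|=\max_\omega|\langle v,y(\omega)\rangle|$, and let $X$ be the quotient by its kernel. Then $\|x(\omega)\|\le1.1$, and every $y(\omega)$ has dual norm at most $1$.

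Fix $\omega_0=1$ and draw $\omega_1,\dots,\omega_\rho$ independently and uniformly. Put
$$M_j=\mathbb E[x(\omega)\mid\omega_0,\dots,\omega_j],\qquad c_j=\mathbb E\langle M_j,y(\omega)\rangle.$$
Then $c_j=\mathbb E\langle x(\omega'),y(\omega)\rangle$, where $\omega'$ agrees with $\omega$ through position $j$ and is independent afterwards.

For $j<\rho$, the sequences differ at all later positions with probability at least $0.9$. In that case their only split is at step $j+1$. Therefore
$$(-1)^{j+1}c_j\ge0.9\cdot0.9-0.1\cdot1.1=0.7\quad(j<\rho),\qquad|c_\rho|\le0.1.$$
Choosing $\varepsilon_j=\operatorname{sign}(c_j-c_{j-1})$ and pairing with $y(\omega)$ gives
$$\mathbb E\Big\|\sum_j\varepsilon_j(M_j-M_{j-1})\Big\|\ge\sum_j|c_j-c_{j-1}|\ge0.6\rho.$$
Since $\|M_\rho-M_0\|\le2.2$, we obtain $\mathrm{UMD}(X)\ge\rho/4$, while $\dim X=O_a(\rho^{2+6/a})$.

Given $\delta$, choose $a$ with $1/(2+6/a)>\frac12-\delta$. Take $m$ maximal subject to this dimension bound being at most $d$. Embedding $X$ isometrically in a $d$-dimensional space completes the proof. ∎

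## D Convergence Proofs

### D.1 The Shared Geometry

**Lemma 8.** *If each machine sends a suitable list of at most $4d^2$ columns, both properties in Section 3 hold.*

**Proof.** By the Kiefer–Wolfowitz theorem [26], every finite set in $\mathbb R^d$ carries a probability distribution $\nu$ such that $xx^\top\preceq d\sum_i\nu_ix_ix_i^\top$ for every $x$ in the set. By Carathéodory's theorem, we may take $\nu$ supported on at most $2d^2$ points.

Machine $k$ applies this to its columns and sends a list $\mathcal B_k$ containing $\lceil2d^2\nu_i\rceil$ copies of $x_i$. Let $\Sigma_k$ be the average of $xx^\top$ over this list, and put $\Sigma=\Sigma_1+\Sigma_2$. Every column satisfies $xx^\top\preceq2d\,\Sigma$. So $\Sigma$ has range $V$, and $|v|^2=v^\top\Sigma^+v$ gives the first property.

For the second, give each listed $x\in\mathcal B_k$ the coefficient $x^\top\Sigma^+v/|\mathcal B_k|$. This combination equals $v$. By Cauchy–Schwarz, its $\ell_1$ norm is at most
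$$\sum_k(v^\top\Sigma^+\Sigma_k\Sigma^+v)^{1/2}\le\sqrt2\,|v|.\qquad∎$$

### D.2 Movement of the Selected Points

**Lemma 9.** *Let $1\le I\le\sqrt d$, and suppose all the sets $P_t$ are nonempty. There is a selection rule for which Algorithm 1 accepts at least $I/2$ steps, with*
$$\Delta^2=O\big(R^2d\,\min\{I,\log n\log d\}/I^2\big).$$

**Proof.** Put $R_0=R\sqrt{2d}$, so that $P$ lies in the ball of radius $R_0$.

First let $s_t$ be the projection of $s_{t-1}$ onto $P_t$. For any $s\in P_I$,
$$|s_t-s_{t-1}|^2\le|s_{t-1}-s|^2-|s_t-s|^2.$$
The squared movements sum to at most $4R_0^2$, so $\Delta^2=8R_0^2/I$ suffices.

Alternatively, let $g$ be a standard Gaussian vector in $V$ and put $h_t(g)=\max_{x\in P_t}\langle g,x\rangle$. Select the Steiner point $s_t=\mathbb E\nabla h_t(g)\in P_t$. Integration by parts gives $s_t=\mathbb E[g\,h_t(g)]$.

The difference $\psi=h_{t-1}-h_t$ satisfies $0\le\psi\le2R_0|g|$. For a unit vector $e$ and $\Lambda=2\sqrt{\ln d}$,
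$$\langle e,s_{t-1}-s_t\rangle\le\Lambda\,\mathbb E\psi+2R_0\,\mathbb E\big[(\langle e,g\rangle-\Lambda)_+|g|\big]\le\Lambda\,\mathbb E\psi+\frac{2R_0}{\sqrt d}.$$
The last step uses Cauchy–Schwarz and $\mathbb E(\langle e,g\rangle-\Lambda)_+^2\le e^{-\Lambda^2/2}$.

Since $P$ has at most $2n$ vertices, $\mathbb Eh_0\le R_0\sqrt{2\ln(2n)}$. Also $\mathbb Eh_I\ge0$. Summing over $t$ bounds the total movement by
$$W=R_0\big(\Lambda\sqrt{2\ln(2n)}+2\big),$$
so $\Delta=2W/I$ suffices. Use the better of the two rules. ∎

### D.3 Proof of Theorem 2

Assume $b\ne0$, since otherwise $\alpha=0$ is optimal. Let $\mathcal D_0$ be the optimum over the shared columns. Applying Lemma 8 to the optimal prediction vector gives
$$\mathcal D^\star\le\mathcal D_0\le2\sqrt d\,\mathcal D^\star.$$
This proves the theorem for $T\le4$.

Otherwise put $I=\min\{\lfloor(T-3)/2\rfloor,\lfloor\sqrt d\rfloor\}$. Run Algorithm 1 in parallel for $\mu=2^{-i}\mathcal D_0$, $0\le i\le\log(2\sqrt d)$, abandoning a run if one of its sets is empty. This takes $2I+3\le T$ rounds in total.

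One guess lies in $[\mathcal D^\star,2\mathcal D^\star]$. For that guess, $P\cap Q$ is nonempty, and it is contained in every $P_t$ because $\ell_t\le\varphi$.

The function $\varphi$ is convex and $1$-smooth. An accepted step produces $u^+$ with $|u^+-z|\le\theta\Delta$. Since $\ell_t(s_t)\le0$,
$$\varphi(u^+)\le\ell_t(u^+)+\tfrac12\theta^2\Delta^2\le(1-\theta)\varphi(u)+\tfrac12\theta^2\Delta^2.\tag{5}$$
By induction, $\varphi(u)\le2\Delta^2/(j+1)$ after $j\ge1$ accepted steps. Lemma 9 then gives $|u'-u|\le\Delta\sqrt{8/I}$ at termination.

The output has prediction vector $u+A_2\alpha_2+(u'-u)=v$, and $f(v)\le\mu$. Hence
$$\mathcal D(\hat\alpha)\le3\mu+\sqrt2\,\lambda\,|u'-u|.\tag{6}$$
Inequality (6) holds for every completed run, and both machines know its right side. They choose the run for which it is smallest. For the good guess, the right side is
$$\mathcal D^\star\cdot O\Big(1+\sqrt{d\min\{I,\log n\log d\}/I^3}\Big),$$
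which is the required bound.

It remains to round the messages. The norm $|\cdot|$ is equivalent to the standard norm on $V$ within a factor $2^{d^{O(1)}}$. The numbers $\lambda$, $\mathcal D^\star$ and their inverses are also at most $2^{d^{O(1)}}$. Round all messages to $d^{O(1)}$ bits, and lower each $\ell_t$ by a bound on its rounding error over $P$, so that it remains a minorant there.

This adds an error to (5) that accumulates at most $I$ times, and a single error to (6). With a sufficiently large polynomial precision, their total effect on the objective is less than $\mathcal D^\star$. ∎
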